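\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wE}{\widetilde E}
\newcommand{\wP}{\widetilde P}
\begin{document}

\begin{center}
{\bf THE COST OF PRECEDENCE RELATIONS IN SEQUENTIAL CONTROL OF MANY PROJECTS WITH POLYNOMIAL REWARDS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\centerline{\bf Abstract}
\medskip

A manager runs $d$ projects for $N$ periods. Each project has its own phase in $[0,1]$, which can be advanced but never set back. The mean reward is an unknown polynomial in the phases, of degree at most $k$ and bounded by one. It is observed with independent standard normal noise. For fixed $k\ge2$ and all $d\ge2$ and $N$, we show that the minimax regret is
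\[
\min\big\{N,\ d^{(k^2+k+1)/(2k+3)}N^{(2k+2)/(2k+3)}\big\}
\]
up to powers of $\log(Nd)$. To the same accuracy, we find the number of observations needed to select a nearly optimal phase vector when any prescribed number of restarts is allowed. Its dependence on $d$ is $d^{k+1}$ with unlimited restarts and $d^{k^2+k+1}$ with none. Precedence therefore costs a factor $d^{k^2}$. The upper bounds are attained by least squares on nested staircases. The lower bounds hold for all adaptive randomized strategies, and rest on a bound for detecting a planted tensor from adaptive linear measurements.

\medskip
\noindent{\it AMS subject classifications.} Primary 62L05; secondary 62K05, 62C20.

\section{Introduction}

We study a multi-phase management problem with $d$ projects. In each period the decision maker chooses a vector of phases, one for each project, and receives a random reward. No project can return to an earlier phase. The projects interact, so the value of advancing one of them depends on the phases of the others. We model this by taking the mean reward to be an unknown bounded polynomial of degree at most $k$ in the phases. The regret is the expected loss relative to a decision maker who knows the polynomial.

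Chan, Fuh and Hu (2006a) treat the case in which all projects pass through finitely many phases together. They assume that the first phase already identifies the unknown parameter, and they study the regret of order $\log N$ at a fixed parameter value. Once each project has its own phase, the precedence relation is a product order, and a strategy sees only one chain of it. Identification then becomes part of the control problem, and two questions arise. How much can be learned about $d$ interacting projects along one chain? And how far along the chain can one afford to go before knowing where to stop?

For fixed $k\ge2$, $d\ge2$ and independent normal noise, we answer both questions in the minimax sense, up to powers of $\log(Nd)$.
\begin{itemize}
\item The minimax regret is $N\min\{1,(d^{k^2+k+1}/N)^{1/(2k+3)}\}$. For quadratic rewards this is $\min(N,dN^{6/7})$.
\item If experimentation is free and only a final selection counts, accuracy $\eps$ takes $d^{k^2+k+1}\eps^{-2}$ observations under precedence and $d^{k+1}\eps^{-2}$ without it. Thus $d^3$ becomes $d^7$ for quadratic rewards, and $d^4$ becomes $d^{13}$ for cubic rewards.
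\item We find the whole trade-off between these extremes when restarts are allowed. To remove the cost of precedence one needs about $d^k$ restarts, which is the order of the number of unknown coefficients.
\end{itemize}
The model has only $O(d^k)$ parameters, so the exponent $k^2$ does not come from counting them. It comes from the geometry of chains. A chain can separate all interactions of order $k$ only by moving on $k$ nested scales, each about $d$ times finer than the one before.

The regret approach goes back to Lai and Robbins (1985). Irreversible allocation was introduced by Hu and Wei (1989), and was developed for Markovian rewards by Fuh and Hu (2000) and Chan, Fuh and Hu (2006a,\,b). For one continuous monotone action, Chen (2021) and Jia, Li and Ravi (2021) found the rate $N^{3/4}$ for unimodal Lipschitz rewards. Jia, Li and Ravi (2024) obtained the rates $(\log N)^2$ and $N^{k/(k+1)}$ for parametric families in one variable, indexed by a crossing number $k$. They assume a unique stationary maximizer that is Lipschitz in the parameter, whereas our class allows ties and boundary maxima. In several variables, Salem, Gupta and Kamble (2021) obtained regret of order $N^{1/2}$, up to logarithms, for smooth convex costs under a Polyak--\L ojasiewicz condition. Their costs are separable, so there are no interactions. Without precedence, Huang et al.\ (2021) found the rate $(d^kN)^{1/2}$ for low-rank polynomials on a ball. We know of no earlier sharp dependence on $d$ for interacting irreversible decisions.

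The main difficulty in the lower bound is that the chain is random and adapts to the data. We handle this with a version of the spiked tensor model of Montanari and Richard (2014). Adaptive lower bounds for spiked matrices were proved by Simchowitz, El Alaoui and Recht (2018) and by Kacham and Woodruff (2023). We borrow the idea of a truncated likelihood from the former. We also use the overlap of two posterior samples, as El Alaoui, Krzakala and Jordan (2020) do for a fully observed matrix, and the dyadic decomposition from the Rademacher--Menshov inequality.

Section 2 sets up the model. Section 3 states the lower bounds and the lemmas behind them. Section 4 constructs the strategies, Section 5 gives examples, and Section 6 proves the upper bounds. The lower bounds are proved in the Appendix.

\section{Preliminaries}

\subsection{The scheduling problem}

Fix an integer $k\ge2$. The letters $c,C,c_1,C_0,C_1$ denote positive constants depending only on $k$, and $c,C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_1$ for the $\ell^1$ norm. The vector of ones is $\one$, and $\|f\|=\max_{[0,1]^d}|f|$. For $x,y\in[0,1]^d$, write $x\preceq y$ if $x_i\le y_i$ for all $i$. A {\it chain} is a totally ordered set. Inequalities between symmetric matrices refer to the positive semidefinite order.

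The parameter space $\Theta$ is the set of real polynomials $f$ in $d\ge2$ variables with total degree at most $k$ and $\|f\|\le1$. In period $t=1,\ldots,N$, a strategy chooses $\phi_t\in[0,1]^d$ and observes
\[
X_t=f(\phi_t)+e_t,
\]
where the $e_t$ are independent standard normal variables. The choice $\phi_t$ is a measurable function of $X_1,\ldots,X_{t-1}$ and an independent random seed $U$. The strategy may depend on $N$, $d$ and $k$. The precedence constraint is
\begin{equation}\label{prec}
\phi_t\preceq\phi_{t+1},\qquad 1\le t<N.
\end{equation}
A strategy uses {\it $r$ passes} if, for every history, (\ref{prec}) fails for at most $r-1$ values of $t$. Each failure is a {\it restart}. Thus $r=1$ is the irreversible problem and $r=\infty$ is the unconstrained one.

\subsection{The objective functions}

Let $\Delta_f(x)=\max f-f(x)$. The minimax regret is
\[
R_N=\inf_\phi\sup_{f\in\Theta}E_f\sum_{t=1}^N\Delta_f(\phi_t),
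\]
where the infimum is over strategies satisfying (\ref{prec}).

To separate the difficulty of learning from the risk of overshooting, we also consider a selection problem. After $N$ observations the strategy names an arbitrary point $\hat x\in[0,1]^d$, and only that point is scored. Put
\[
S_N(r)=\inf_{\phi,\hat x}\sup_{f\in\Theta}E_f\Delta_f(\hat x),
\]
where the infimum is over strategies using $r$ passes.

The results are expressed through
\begin{equation}\label{K}
K(d,r)=\prod_{j=1}^k\max\Big\{1,\ \frac{d^j}{r},\ \frac{d^{2j-1}}{r^2}\Big\}.
\end{equation}
Note that $K(d,1)=d^{k^2}$ and that $K(d,r)=1$ for $r\ge d^k$. Define
\begin{equation}\label{rates}
\eps_N=\Big(\frac{d^{k^2+k+1}}{N}\Big)^{1/(2k+3)},\qquad
\zeta_N(r)=\Big(\frac{d^{k+1}K(d,r)}{N}\Big)^{1/2}.
\end{equation}

\subsection{Forks}

A set $E\subset[0,1]^d$ is an {\it upper set} if $x\in E$ and $x\preceq y$ imply $y\in E$. A strategy satisfying (\ref{prec}) never leaves an upper set. Let $E_0,E_1$ be Borel upper sets, and let $Q$ be the complement of their union. We say that $f_0,f_1$ form an {\it $\eps$-fork} for these sets if $f_0,f_1\in\Theta$ and
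\begin{equation}\label{fork}
\Delta_{f_0}\ge\eps\ \mbox{ on }E_0,\qquad
\Delta_{f_1}\ge\eps\ \mbox{ on }E_1,\qquad
\Delta_{f_1}\ge1/8\ \mbox{ on }Q.
\end{equation}
Staying in $Q$ is expensive under $f_1$, and every way of leaving $Q$ is a permanent mistake under one of the two functions.

\medskip\noindent{\bf Example 1: Two competing projects.}
Let $0<\eps\le1/(8k)$, $E_0=\{x_1>2\eps\}$, $E_1=\{x_2>2\eps\}$, and
\[
f_0(x)=\tfrac12(x_1-x_2)^2-\eps x_1^k,\qquad
f_1(x)=\tfrac12(x_1-x_2)^2+\eps x_1^k .
\]
The maxima are $\frac12$ and $\frac12+\eps$. On $E_0$ we have $f_0\le x_1^2/2-\eps x_1^k\le\frac12-\eps$ if $x_1\ge x_2$, and $f_0\le(1-2\eps)/2$ otherwise. On $E_1$ we have $f_1\le(1-x_1)/2+\eps x_1\le\frac12$ if $x_2\ge x_1$, and $f_1\le(1-2\eps)/2+\eps=\frac12$ otherwise. On $Q$ we have $f_1\le2\eps^2+\eps$. Hence $f_0,f_1$ form an $\eps$-fork.

\section{A lower bound for the regret}

\begin{theorem}
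Let $k\ge2$, $d\ge2$, $N\ge1$, $r\in\{1,2,\ldots,\infty\}$ and $L=\log(2Nd)$. Then
\begin{align}
R_N&\ge cL^{-C}N\min(1,\eps_N),\label{lbR}\\
S_N(r)&\ge cL^{-C}\min\{1,\zeta_N(r)\}.\label{lbS}
\end{align}
If $k\ge3$, the right-hand sides can be replaced by $cN\min(1,L^{-C}\eps_N)$ and $c\min\{1,L^{-C}\zeta_N(r)\}$, respectively.
\end{theorem}

The theorem follows from three lemmas. All proofs are in the Appendix. The first lemma reduces both problems to a test.

\begin{lemma}
Let $0<\eps\le1/8$ and fix $E_0,E_1$. Let $f_0,f_1$ be random polynomials that form an $\eps$-fork with probability at least $0.9$. For a given strategy, let $P_\omega$ denote probability when the mean reward is $f_\omega$, $\omega=0,1$.

In the regret problem, let $F$ be the event that $\phi_t\notin Q$ for some $t\le\lceil N\eps\rceil$ and the first such $\phi_t$ lies in $E_0$. In the selection problem, let $F=\{\hat x\in E_0\}$. If $P_1(F)-P_0(F)\le0.3$, then the worst-case expected loss over $\Theta$ is at least $N\eps/32$ in the regret problem and at least $\eps/4$ in the selection problem.
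\end{lemma}

The second lemma bounds the information carried by a few chains. Split $\xi\in[0,1]^{2km}$ into $2k$ blocks $\xi^{1,\pm},\ldots,\xi^{k,\pm}$ of length $m$, and put
\[
z_i(\xi)=\xi^{i,+}-\xi^{i,-},\qquad
\Phi(\xi)=z_1(\xi)\otimes\cdots\otimes z_k(\xi)\in\R^{m^k}.
\]

\begin{lemma}
Let $\xi_1,\ldots,\xi_T\in[0,1]^{2km}$ be covered by $r$ chains, and suppose $|\xi_t|_1\le sm$ for all $t$, where $0<s\le2k$. Put $\Gamma=\sum_t\Phi(\xi_t)\Phi(\xi_t)^\top$ and $\ell_j=rm^{1-j}$. Then for all $\sigma>0$ and $0<\eta\le1$,
\begin{equation}\label{trace}
\tr\big[\sigma^2\Gamma(\Id+\sigma^2\Gamma)^{-1}\big]
\le2^k\eta m^k+C\sigma^2T\eta^{-2k}\prod_{j=1}^k\min(s^2\ell_j^2,\ \ell_j,\ m).
\end{equation}
\end{lemma}

The left side is the effective number of coefficients learned when the coefficients have a normal prior with variance $\sigma^2$. The third lemma shows that a planted tensor stays hidden while this number is small, even if the measurements are adaptive.

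Let $m=nq$ and split the coordinates of $\R^m$ into $n$ groups of size $q$. In each group, independently, choose one coordinate uniformly and set it to $\pm n^{-1/2}$ with a fair sign. Set the other coordinates to zero. Let $a_1,\ldots,a_k$ be independent copies of this unit vector, and let $\pi$ be the law of $\psi=a_1\otimes\cdots\otimes a_k$.

\begin{lemma}
For $t=1,\ldots,T$, let $v_t\in\R^{m^k}$ be a measurable function of $(U,Y_1,\ldots,Y_{t-1})$. Suppose that for every history
\begin{equation}\label{bessel}
\sum_tv_tv_t^\top\le\Id,\qquad\sum_t|v_t|^2\le M.
\end{equation}
Let $\lambda>0$. For $\omega=0,1$, let $P_\omega$ be the law of $(U,Y_1,\ldots,Y_T)$ when
\[
Y_t=\omega\lambda\la\psi,v_t\ra+e_t',
\]
where $\psi\sim\pi$, $U$ and the standard normal variables $e_t'$ are independent. There is $C_0$ such that, if $L\ge\log_2(2T)$, $0<\rho\le1/q$ and $m\rho^2\ge C_0\log(2m)$, then
\begin{equation}\label{tv}
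\sup_F|P_1(F)-P_0(F)|\le
C\Big(\frac{\lambda^2L\rho^{k-2}}{m}\Big)^{1/2}
+C\,\frac{\lambda^2L}{m\rho^2}\Big(\frac{M}{m^k}\Big)^{1/2}.
\end{equation}
\end{lemma}

\section{Construction of nearly minimax strategies}

\subsection{Outline of the construction}

Advancing the projects one at a time measures their main effects, as in the plans discussed by Daniel (1973). To measure pairwise interactions, we insert a small copy of the whole plan between any two successive moves. There are about $d$ copies, so each must be about $d$ times smaller. Repeating this gives $k$ levels. A mixed difference across the levels measures a derivative of order $k$ multiplied by $1\cdot d^{-1}\cdots d^{-(k-1)}$. When restarts are available, we use them at the coarsest levels to move many projects at once.

\subsection{Nested staircases}

Fix $r$ and $0<s\le1$. For $j=1,\ldots,k$, put
\[
\beta_j=\min\{d,\max(1,rd^{1-j})\},\qquad\mbox{so that}\qquad
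\beta_1\cdots\beta_j=\min(r,d^j).
\]
Let $b_j$ be the largest integer of the form $2^t-1$ not exceeding $\beta_j$, and let $g_j=\lceil d/b_j\rceil$. Then $b_j\ge\beta_j/3$.

Index the rows and columns of a $b_j\times b_j$ matrix $H$ by the nonzero binary vectors of length $t$, and let its entries be their inner products modulo $2$. This is a standard weighing design; see Harwit and Sloane (1979). Counting ones gives
\[
H^\top H=2^{t-2}(\Id+\one\one^\top)\ge(b_j/4)\Id .
\]
Split the $d$ coordinates into $g_j$ blocks of size at most $b_j$. Let $u_{ai}\in\{0,1\}^d$ equal row $a$ of $H$ on block $i$, truncated if the block is short, and zero elsewhere.

For $a=1,\ldots,b_j$, the $a$th {\it staircase of level $j$} starts at $0$ and takes the $2g_j$ steps
\[
u_{a1}+\one/g_j,\quad\one/g_j,\quad u_{a2}+\one/g_j,\quad\one/g_j,\quad\ldots,\quad
u_{ag_j}+\one/g_j,\quad\one/g_j .
\]
Its vertices lie in $[0,3]^d$. Let $W_j$ be the list of all steps of all staircases of level $j$. Since $(y+z)^2+z^2\ge y^2/2$,
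\begin{equation}\label{frame}
\sum_{w\in W_j}\la w,y\ra^2\ge(b_j/8)|y|^2,\qquad y\in\R^d .
\end{equation}

Put $\alpha_1=s/4$ and $\alpha_{j+1}=\alpha_j/(6g_j)$. The design $\mathcal D(s,r)$ is the list, with multiplicities, of all points
\[
\alpha_1p_1+\cdots+\alpha_kp_k,\qquad p_j\mbox{ a vertex of a staircase of level }j.
\]
It lies in $[0,s]^d$ and has $\prod_jb_j(2g_j+1)\le(5d)^k$ entries.

Choose one staircase at each level and list the resulting points in lexicographic order. A step at level $j$ raises every coordinate by at least $6\alpha_{j+1}$. Resetting the finer levels lowers each coordinate by at most $3\sum_{i>j}\alpha_i<4\alpha_{j+1}$. The listed points therefore increase. It follows that the whole design can be visited in $b_1\cdots b_k\le r$ passes.

\subsection{The strategies}

For the regret problem, suppose $\eps_N\le1/5$ and take
\[
r=1,\qquad s=\eps_N,\qquad\nu=\lfloor N\eps_N/(5d)^k\rfloor .
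\]
For the selection problem, suppose $N\ge(5d)^k$ and take
\[
s=1,\qquad\nu=\lfloor N/(5d)^k\rfloor .
\]
In the remaining cases, use the point $0$ throughout.

\medskip\noindent
1. {\it Experimentation.} Visit $\mathcal D(s,r)$ in the order above, taking $\nu$ observations at each entry.

\smallskip\noindent
2. {\it Estimation.} Fit a polynomial $\hat f$ of degree at most $k$ by ordinary least squares. Let $\hat x$ be its lexicographically first maximizer on $[0,1]^d$.

\smallskip\noindent
3. {\it Commitment.} In the regret problem, spend all remaining periods at the point with coordinates $\max(\hat x_i,s)$. In the selection problem, stay at the last design point and name $\hat x$.

\begin{theorem}
Let $k\ge2$, $d\ge2$, $N\ge1$ and $r\in\{1,2,\ldots,\infty\}$. The strategies above obey their respective constraints and give
\[
R_N\le CN\min(1,\eps_N),\qquad S_N(r)\le C\min\{1,\zeta_N(r)\}.
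\]
By Theorem {\rm 1}, they are minimax up to a factor $C\log^C(2Nd)$.
\end{theorem}

\noindent{\bf Remark 1.} The factor $d^{k^2}$ is already present in the selection problem, where overshooting costs nothing. It is the cost of observing along a chain. The exponent $1/(2k+3)$ reflects two further restrictions in the regret problem: experimentation must be brief, and it must stay near the origin.

\medskip\noindent{\bf Remark 2.} The results concern sample sizes and make no claim about the cost of maximizing $\hat f$. We do not know whether the logarithmic factors in Theorem 1 can be removed.

\section{Examples}

\noindent{\bf Example 2: Pairwise interactions.}
For $k=2$ the minimax regret is $\min(N,dN^{6/7})$ up to logarithmic factors. The quantity that governs the sample size for selection is
\[
d^3K(d,r)=
\begin{cases}
d^7/r^3,&1\le r\le d,\\
d^5/r,&d\le r\le d^2,\\
d^3,&r\ge d^2.
\end{cases}
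\]
A bounded number of restarts leaves the exponent $7$ unchanged, and $d$ restarts reduce it to $4$.

\medskip\noindent{\bf Example 3: Polynomial bandits without precedence.}
Naming a uniformly chosen $\phi_t$ turns cumulative regret $R$ into selection loss $R/N$. By (\ref{lbS}) with $r=\infty$, the unconstrained minimax regret over $\Theta$ is therefore at least
\[
cL^{-C}\min\{N,(d^{k+1}N)^{1/2}\}.
\]
For a linear bandit with $J$ arms, dimension $D$, bounded means and standard normal noise, phased elimination has regret $O(\{DN\log(JN)\}^{1/2})$; see Lattimore and Szepesv\'ari (2020, Chapter 22). Apply this on the grid of mesh $1/N$, with $D\le(d+1)^k$ and $J=(N+1)^d$. By (\ref{lip}) below, the discretization adds $O(1)$ to the regret. So the displayed lower bound is also sharp up to logarithmic factors.

\medskip\noindent{\bf Example 4: Markovian noise.}
Suppose that $e_t$ is a stationary normal AR(1) process with coefficient $a\in(-1,1)$ and unit innovation variance. Its covariance matrix is at most $(1-|a|)^{-2}\Id$. The design is fixed in advance, so the variance bound in Section 6.2 changes by at most this factor. The upper bounds of Theorem 2 remain valid, with constants that also depend on $a$.

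\section{Proof of efficiency}

\subsection{Stability of the design}

\begin{lemma}
Every polynomial $f$ of degree at most $k$ satisfies
\[
\|f\|^2\le Cs^{-2k}K(d,r)\sum_{x\in\mathcal D(s,r)}f(x)^2 .
\]
\end{lemma}

\noindent{\bf Proof.}
Put $\delta_j^2=\alpha_j^2b_j/8$. Since $g_i\le6d/\beta_i$, we have $\alpha_j\ge cs\min(1,rd^{1-j})$. Together with $b_j\ge\beta_j/3$, this gives
\begin{equation}\label{delta}
d/\delta_j^2\le Cs^{-2}\max(1,\ d^j/r,\ d^{2j-1}/r^2).
\end{equation}
Let $\Sigma^2$ be the sum in the lemma, and let $D_j$ be the $j$th derivative tensor of $f$ at $0$. Define $A_0=|f(0)|$ and
\[
A_j^2=\sum_{w_1\in W_1,\ldots,w_j\in W_j}D_j(\alpha_1w_1,\ldots,\alpha_jw_j)^2 .
\]
Applying (\ref{frame}) in each free argument shows that, for $0\le j\le i\le k$,
\begin{equation}\label{free}
\Big(\sum_{w_1,\ldots,w_j}|D_i(\alpha_1w_1,\ldots,\alpha_jw_j,\cdot,\ldots,\cdot)|^2\Big)^{1/2}
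\le\frac{A_i}{\delta_{j+1}\cdots\delta_i}.
\end{equation}

Choose one step at each of the levels $1,\ldots,j$. At the other levels choose the initial vertex of the first staircase. The endpoints of the chosen steps determine $2^j$ design points. The mixed difference of $f$ over these points is an average, over certain $x\in[0,1]^d$, of
\[
\sum_{i\ge j}\frac{1}{(i-j)!}\,D_i(\alpha_1w_1,\ldots,\alpha_jw_j,x,\ldots,x).
\]
Since $|x|\le d^{1/2}$, the $i$th term has absolute value at most
\[
d^{(i-j)/2}|D_i(\alpha_1w_1,\ldots,\alpha_jw_j,\cdot,\ldots,\cdot)| .
\]
Each design entry occurs in at most $2^j$ of these differences. The vector of differences therefore has norm at most $2^j\Sigma$. By (\ref{free}),
\[
A_j\le2^j\Sigma+\sum_{i>j}\frac{d^{(i-j)/2}A_i}{\delta_{j+1}\cdots\delta_i}.
\]
Put $B_j=d^{j/2}A_j/(\delta_1\cdots\delta_j)$. By (\ref{delta}),
\[
B_j\le Cs^{-k}K(d,r)^{1/2}\Sigma+\sum_{i>j}B_i .
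\]
Downward induction bounds every $B_j$ by $Cs^{-k}K(d,r)^{1/2}\Sigma$. Finally, Taylor's formula and (\ref{free}) with $j=0$ give $\|f\|\le\sum_id^{i/2}|D_i|\le\sum_iB_i$. $\Box$

\subsection{Proof of Theorem 2}

Let $f$ have degree at most $k$, and let $x,z\in[0,1]^d$. Markov's inequality for polynomials, applied on the segment from $x$ to $z$, gives $|\la\nabla f(x),z-x\ra|\le2k^2\|f\|$. Taking two opposite vertices $z$ yields
\begin{equation}\label{lip}
|\nabla f(x)|_1\le4k^2\|f\| .
\end{equation}
Hence $\|f\|$ is at most twice the maximum of $|f|$ on the grid of mesh $1/(4k^2)$. This grid has $(4k^2+1)^d$ points.

By Lemma 4 the least squares fit is unique. The error $\hat f(x)-f(x)$ is centered normal with variance
\[
\nu^{-1}\sup\Big\{P(x)^2:\ \deg P\le k,\ \sum_{y\in\mathcal D(s,r)}P(y)^2\le1\Big\}
\le C\nu^{-1}s^{-2k}K(d,r).
\]
The usual bound for the maximum of finitely many normal variables, applied on the grid, gives
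\begin{equation}\label{sup}
E_f\|\hat f-f\|\le Cs^{-k}\{dK(d,r)/\nu\}^{1/2}.
\end{equation}
Also $\Delta_f(\hat x)\le2\|\hat f-f\|$.

In the selection problem with $N\ge(5d)^k$, we have $\nu\ge N/\{2(5d)^k\}$. So (\ref{sup}) is at most $C\zeta_N(r)$.

In the regret problem with $\eps_N\le1/5$, we have
\[
N\eps_N=d^{k^2+k+1}\eps_N^{-2k-2}\ge(5d)^k .
\]
Thus $\nu\ge N\eps_N/\{2(5d)^k\}$, and (\ref{sup}) is at most $C\eps_N$. Experimentation lasts at most $N\eps_N$ periods and costs at most $2$ in each. The final point dominates the whole design, so (\ref{prec}) holds. By (\ref{lip}), its mean reward is within $4k^2\eps_N$ of $f(\hat x)$. The regret is therefore at most $CN\eps_N$.

In the remaining cases the bounds follow from $\Delta_f\le2$. $\Box$

\section{Appendix}

\subsection{Proof of Lemma 1}

Let $\mathcal G$ be the event that $f_0,f_1$ form an $\eps$-fork. Then
\[
P_0(F\cap\mathcal G)+P_1(F^c\cap\mathcal G)\ge1-0.3-0.2=1/2,
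\]
so one of the two terms is at least $1/4$. In the selection problem, (\ref{fork}) shows that the loss is at least $\eps$ on either event.

In the regret problem, put $t_0=\lceil N\eps\rceil$. On $F\cap\mathcal G$ the strategy spends at least $N-t_0+1\ge N/2$ periods in $E_0$, and loses at least $N\eps/2$ under $f_0$. On $F^c\cap\mathcal G$ it either spends the first $t_0$ periods in $Q$ or spends at least $N/2$ periods in $E_1$. In both cases it loses at least $N\eps/8$ under $f_1$. Since $f_0,f_1\in\Theta$ on $\mathcal G$, the lemma follows. $\Box$

\subsection{Proof of Lemma 2}

As in Abel--Gontcharoff interpolation, we make derivatives of different orders vanish at different points.

Add the origin to each chain. Let $n_j$ be the largest power of two not exceeding $\max(1,\eta m^j/r)$. Divide $[0,sm]$ into $n_j$ equal intervals, and divide each chain into {\it cells of level $j$} according to the interval that contains $|\xi|_1$. These partitions are nested.

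Choose an {\it anchor} in each nonempty cell, taking the origin when the cell contains it. At most $\eta m^j$ anchors of level $j$ are nonzero. On a chain, $\ell^1$ distance equals the difference of $\ell^1$ norms. Hence a cell of level $j$ has $\ell^1$ diameter at most $2s\ell_j/\eta$. For $y\in[-1,1]^{2km}$ we have $|y|^2\le\min(|y|_1^2,|y|_1,2km)$. So the Euclidean diameters of the convex hulls of these cells are bounded by a number $\tau_j$ with
\begin{equation}\label{diam}
\tau_j^2\le C\eta^{-2}\min(s^2\ell_j^2,\ \ell_j,\ m).
\end{equation}

For each $j$, each anchor $p$ of level $j$ and each $I\subset\{1,\ldots,k\}$ of size $j$, consider the tensors $u_1\otimes\cdots\otimes u_k$ with $u_i=z_i(p)$ for $i\in I$ and the other factors arbitrary. Let $V$ be the span of all these tensors. The origin contributes nothing, so
\[
\dim V\le\sum_{j=1}^k\binom kj\eta m^jm^{k-j}\le2^k\eta m^k .
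\]

Let $A$ be a unit tensor orthogonal to $V$. Let $A_I(\xi)$ be its contraction with the vectors $z_i(\xi)$, $i\in I$. Let $B_j$ be the supremum of $|A_I(\xi)|$ over sets $I$ of size $j$ and points $\xi$ in convex hulls of cells of level $j$. Put $B_0=1$.

For such $I$, the function $A_I$ vanishes at every anchor of level $j$. Its derivative in a direction $y$ has norm at most
\[
\sum_{i\in I}|A_{I\setminus\{i\}}(\xi)|\,|z_i(y)|\le(2k)^{1/2}B_{j-1}|y|
\]
on the convex hull of a cell of level $j$, because the partitions are nested. Integrating along the segment from the anchor gives $B_j\le(2k)^{1/2}\tau_jB_{j-1}$. Therefore $|\la A,\Phi(\xi_t)\ra|\le C\tau_1\cdots\tau_k$. Since $A$ was arbitrary,
\[
\mathrm{dist}(\Phi(\xi_t),V)\le C\tau_1\cdots\tau_k .
\]

The matrix in (\ref{trace}) is bounded both by $\Id$ and by $\sigma^2\Gamma$. Use the first bound on $V$ and the second on $V^\perp$. The trace is then at most
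\[
\dim V+\sigma^2\sum_t\mathrm{dist}(\Phi(\xi_t),V)^2,
\]
and (\ref{diam}) completes the proof. $\Box$

\subsection{Proof of Lemma 3}

Put
\[
\kappa=\lambda^2L\rho^{k-2}/m,\qquad b=m\rho^2/(8\lambda^2),\qquad p=2k.
\]
We may assume $\kappa\le1/8$, since otherwise (\ref{tv}) is trivial.

A {\it dyadic block of level $j$} is a set $\{i2^j+1,\ldots,(i+1)2^j\}\subset\{1,\ldots,T\}$. There are at most $L$ levels. By binary expansion, each initial segment $\{1,\ldots,t\}$ is a disjoint union of dyadic blocks, with at most one from each level.

\medskip\noindent{\it Step 1: Truncation.}
Define
\[
\mu_t(\psi)=\la\psi,v_t\ra\,\mathbf 1\Big\{\sum_{u\le t}\la\psi,v_u\ra^2\le b\Big\}.
\]
Let $\wP$ be the model in which $Y_t=\lambda\mu_t(\psi)+e_t'$. If we use the same $\psi$, $U$ and $e_t'$, this model agrees with the model for $P_1$ until the indicator first vanishes. Hence, for every event $F$ determined by the data,
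\begin{equation}\label{couple}
|P_1(F)-\wP(F)|\le\wP\Big\{\sum_t\la\psi,v_t\ra^2>b\Big\}
\le b^{-1}\wE\sum_t\la\psi,v_t\ra^2 .
\end{equation}

\medskip\noindent{\it Step 2: Two posterior samples.}
Let
\[
\Lambda(\psi)=\exp\Big\{\lambda\sum_t\mu_t(\psi)Y_t-\frac{\lambda^2}{2}\sum_t\mu_t(\psi)^2\Big\},
\qquad\bar\Lambda=\int\Lambda\,d\pi .
\]
Under $\wP$, let $\psi'=a_1'\otimes\cdots\otimes a_k'$ be a conditionally independent copy of $\psi$, together with its factors, given the data. The joint density with respect to $\pi\otimes\pi\otimes P_0$ is $\Lambda(\psi)\Lambda(\psi')/\bar\Lambda$. Put
\[
S=\sum_t\mu_t(\psi)\mu_t(\psi'),\qquad
R=\max_i|\la a_i,a_i'\ra|,\qquad\bar R=\min(R,\rho).
\]
Then $|S|\le b$, $R\le1$ and $|\la\psi,\psi'\ra|\le R^k$.

For fixed $\psi,\psi'$, the product $\Lambda(\psi)\Lambda(\psi')e^{-\lambda^2S}$ is the likelihood ratio for the bounded predictable means $\lambda\{\mu_t(\psi)+\mu_t(\psi')\}$. Its $P_0$-expectation is therefore one. Consequently, for every nonnegative function $g$,
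\begin{equation}\label{identity}
\wE\big[\bar\Lambda e^{-\lambda^2S}g(R)\big]=E_{\pi\otimes\pi}\,g(R).
\end{equation}

Under $\pi\otimes\pi$, each $\la a_i,a_i'\ra$ is an average of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $1/q$. Bernstein's inequality gives
\[
P_{\pi\otimes\pi}(R\ge u)\le2ke^{-3mu^2/8},\qquad0\le u\le1/q .
\]
Thus $E_{\pi\otimes\pi}e^{m\bar R^2/4}\le1+4k$. Also $\wE\bar\Lambda^{-1}=1$. By (\ref{identity}) and the Cauchy--Schwarz inequality, the variable $W=(m\bar R^2/4-\lambda^2S)^+$ satisfies
\begin{equation}\label{W}
\wE e^{W/2}\le C .
\end{equation}
If $R\ge\rho$, then $W\ge m\rho^2/4-\lambda^2b=m\rho^2/8$. For $C_0$ large enough, it follows that
\begin{equation}\label{tail}
\wP(R\ge\rho)^{1/p}\le m^{-k}\le\rho^{k-2}/m .
\end{equation}

\medskip\noindent{\it Step 3: The overlap is small.}
Write $\|\cdot\|_p$ for the norm in $L^p(\wP)$. For a block $B$, let $A_B=\sum_{t\in B}v_tv_t^\top$. Let $\Psi$ be the conditional mean of $\psi^{\otimes p}$ given the data. Over the blocks of one level,
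\[
\sum_BA_B^{\otimes p}\le\Big(\sum_BA_B\Big)^{\otimes p}\le\Id .
\]
The matrices $A_B$ are determined by the data. Conditional independence of $\psi$ and $\psi'$ therefore gives
\[
\wE\sum_B\la\psi,A_B\psi'\ra^p
=\wE\sum_B\la\Psi,A_B^{\otimes p}\Psi\ra
\le\wE|\Psi|^2=\wE\la\psi,\psi'\ra^p .
\]
Now $S$ is the sum of $\la\psi,v_t\ra\la\psi',v_t\ra$ over a random initial segment. So $|S|$ is at most the sum, over levels, of $\max_B|\la\psi,A_B\psi'\ra|$. Since $p$ is even, the last display and (\ref{tail}) give
\begin{equation}\label{Sp}
\|S\|_p\le L\|R^k\|_p\le L\rho^{k-2}\big(\|\bar R^2\|_p+1/m\big).
\end{equation}
On the other hand, $m\bar R^2/4\le\lambda^2|S|+W$. By (\ref{W}) and (\ref{Sp}),
\[
\|\bar R^2\|_p\le4\kappa\big(\|\bar R^2\|_p+1/m\big)+C/m .
\]
As $\kappa\le1/8$, we get $\|\bar R^2\|_p\le C/m$. Then (\ref{tail}) gives $\|R^2\|_p\le C/m$. We conclude that
\begin{equation}\label{two}
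\lambda^2\|S\|_p\le C\kappa,\qquad\wE\la\psi,\psi'\ra^2\le Cm^{-k}.
\end{equation}

Take $g=1$ in (\ref{identity}). Jensen's inequality gives $\wE\log\bar\Lambda\le\lambda^2\wE S\le C\kappa$. By Pinsker's inequality,
\begin{equation}\label{pinsker}
|\wP(F)-P_0(F)|\le C\kappa^{1/2}
\end{equation}
for every event $F$ determined by the data.

\medskip\noindent{\it Step 4: The truncation is rarely active.}
Let $G_0=0$ and $G_t=\wE(\psi\psi^\top\mid U,Y_1,\ldots,Y_{t-1})$ for $t\ge1$. Then
\[
\wE\la\psi,v_t\ra^2=\wE\la G_t,v_tv_t^\top\ra .
\]
For a block $B$, put $Z_B=\sum_{t\in B}(G_t-G_{t-1})$. Martingale increments are orthogonal, and the squared norm of the final conditional mean of $\psi\psi^\top$ has expectation $\wE\la\psi,\psi'\ra^2$. So, over the blocks of one level,
\[
\wE\sum_B|Z_B|^2\le\wE\la\psi,\psi'\ra^2\le Cm^{-k}.
\]

Let $A_B'$ be the sum of $v_tv_t^\top$ over those $t$ for which $B$ occurs in the dyadic decomposition of $\{1,\ldots,t\}$. Within one level these sets of times are disjoint. By (\ref{bessel}), $\sum_B|A_B'|^2\le\sum_B\tr A_B'\le M$ within each level. The Cauchy--Schwarz inequality now gives
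\[
\wE\sum_t\la\psi,v_t\ra^2
=\sum_{\rm levels}\wE\sum_B\la Z_B,A_B'\ra
\le CL(M/m^k)^{1/2}.
\]
Insert this in (\ref{couple}) and add (\ref{pinsker}) to obtain (\ref{tv}). $\Box$

\subsection{Proof of Theorem 1}

We treat both problems together. Put $\tau=2k+3$ and $r=1$ in the regret problem, and $\tau=2$ in the selection problem. Let $\mathcal H=d^{k+1}K(d,r)$. Then $(\mathcal H/N)^{1/\tau}$ equals $\eps_N$ or $\zeta_N(r)$, respectively.

Changing $L$ by at most a constant factor, we take it to be an integer with $L\ge\max\{L_0,\log_2(2Nd)\}$. Here $L_0$ is a large constant, and the constants in Steps 2--4 do not depend on it. Put
\[
\rho=L^{-3},\qquad\eta=L^{-18},\qquad
q=\begin{cases}L^3,&k=2,\\1,&k\ge3.\end{cases}
\]
Fix a strategy. It suffices to verify the hypotheses of Lemma 1 for some
\begin{equation}\label{goal}
\eps\ge c\min\{q^{-k},\ L^{-C}(\mathcal H/N)^{1/\tau}\}.
\end{equation}

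Let $T=N$ in the selection problem and $T=\lceil N\eps\rceil-1\le N\eps$ in the regret problem. In the latter, $F$ is determined by $U$ and by those of the first $T$ observations that are taken before leaving $Q$. To compute its probability we may therefore change the mean rewards outside $Q$ as we please. If $T=0$, then $P_0(F)=P_1(F)$, so we assume $T\ge1$ when bounding the difference.

\medskip\noindent{\it Step 1: Few projects.}
Suppose $d<L^9$, and use Example 1. There $|f_1-f_0|\le2\eps$ everywhere, and $|f_1-f_0|\le2\eps(2\eps)^k$ on $Q$. In either problem, the Kullback--Leibler divergence between the laws of the relevant observations is at most $CN\eps^\tau$. By Pinsker's inequality, Lemma 1 applies with $\eps=cN^{-1/\tau}$. Since $\mathcal H\le L^{9(k^2+k+1)}$, this proves (\ref{goal}).

\medskip\noindent{\it Step 2: Random polynomials.}
From now on let $d\ge L^9$. Put $n=\lfloor(d-2)/(2kq)\rfloor$ and $m=nq$. For $L_0$ large,
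\[
d/(4k)\le m\le d/(2k),\qquad m\rho^2\ge C_0\log(2m).
\]
Our polynomials involve only $2+2km$ coordinates, which we write as $(y_1,y_2,\xi)$. Put $\bar\xi=|\xi|_1/(2km)$.

Let $G\in\R^{m^k}$ be standard normal. At a vertex $\xi$ with $w$ ones, $\la G,\Phi(\xi)\ra$ has variance at most $w^k$. There are at most $d^w\le e^{wL}$ such vertices. By a union bound, there is an event $\mathcal G$ of probability at least $0.9$ on which
\[
|\la G,\Phi(\xi)\ra|\le4L^{1/2}w^{(k+1)/2}\qquad\mbox{at every vertex.}
\]
The function $\la G,\Phi(\xi)\ra$ is affine in each coordinate. Its value at a general $\xi$ is thus its mean at a random vertex with independent Bernoulli$(\xi_i)$ coordinates. The number $w$ of ones at this vertex has $j$th factorial moment at most $|\xi|_1^j$, so $Ew^k\le C(1+|\xi|_1^k)$. Also $(w/n)^{(k+1)/2}\le1+(w/n)^k$. Hence, on $\mathcal G$ and for all $\xi$,
\begin{equation}\label{mask}
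|\la G,\Phi(\xi)\ra|\le\gamma\{1+(|\xi|_1/n)^k\},\qquad
\gamma=C_1L^{1/2}n^{(k+1)/2},
\end{equation}
where $C_1\ge1$.

Let $\psi\sim\pi$ be independent of $G$, and put $A=2k^k+8$. For $\omega=0,1$, define
\begin{align*}
h_\omega(\xi)&=\eps\big\{\gamma^{-1}\la G,\Phi(\xi)\ra-(|\xi|_1/n)^k
+\omega An^{-k/2}\la\psi,\Phi(\xi)\ra\big\},\\
f_\omega&=\tfrac14\big\{y_1(1-y_2)+y_2(1-y_1)-y_1\bar\xi\big\}+3\eps y_1+h_\omega(\xi).
\end{align*}
These polynomials have degree at most $k$.

The quantity $n^{-k/2}\la\psi,\Phi(\xi)\ra$ is a product of $k$ factors, each of absolute value at most $\min(1,2kq\bar\xi)$. It equals one at the vertex with $kn$ ones for which $z_i(\xi)=n^{1/2}a_i$ for all $i$. Suppose $\eps\le c_1q^{-k}$, with $c_1\le1/144$ small enough. Then (\ref{mask}) gives, on $\mathcal G$,
\begin{equation}\label{h}
\begin{gathered}
h_\omega(0)=0,\qquad|h_\omega|\le1/16,\qquad h_0\le\eps,\\
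h_1\le\eps+\bar\xi/8,\qquad h^*:=\max h_1\ge7\eps .
\end{gathered}
\end{equation}
In particular, $f_0,f_1\in\Theta$ on $\mathcal G$.

\medskip\noindent{\it Step 3: They form a fork.}
Let
\[
E_0=\{y_2>12\eps\mbox{ or }\bar\xi>12\eps\},\qquad E_1=\{y_1>12\eps\},
\]
and work on $\mathcal G$. We have $f_0(1,0,0)=\frac14+3\eps$. The function $f_0$ is affine in $y_1$. On $E_0$ its values at $y_1=0$ and at $y_1=1$ are both at most $\frac14+\eps$. So $\Delta_{f_0}\ge2\eps$ on $E_0$.

Taking $y_1=0$ and $y_2=1$ shows that $\max f_1\ge\frac14+h^*$. If $12\eps<y_1\le\frac12$, then
\[
f_1\le\tfrac14(1-y_1)+3\eps y_1+h^*\le\tfrac14+h^*-y_1/8\le\tfrac14+h^*-\eps .
\]
If $y_1>\frac12$, then (\ref{h}) gives
\[
f_1\le\tfrac14-\bar\xi/8+3\eps+\eps+\bar\xi/8\le\tfrac14+h^*-3\eps .
\]
Finally, $f_1\le9\eps+\frac1{16}\le\frac18$ on $Q$. This proves (\ref{fork}).

\medskip\noindent{\it Step 4: The strategy cannot tell them apart.}
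Put $\sigma=\eps/\gamma$ and $\lambda=A\gamma n^{-k/2}$. Then
\begin{equation}\label{snr}
\sigma^2\le\eps^2q^{k+1}m^{-k-1},\qquad\lambda^2\le CmL/q .
\end{equation}
Let $\xi_t$ be the $\xi$-part of $\phi_t$, and let $\Phi_t=\Phi(\xi_t)$. In the regret problem we delete the terms containing $G$ and $\psi$ from the mean reward outside $Q$. Accordingly, we set $\Phi_t=0$ there when $\phi_t\notin Q$.

Let $Z=(G,e_1,\ldots,e_T)$, a standard normal vector. Let $w_t=(\sigma\Phi_t,\mathbf e_t)$, where $\mathbf e_t$ is the $t$th coordinate vector of $\R^T$. After subtraction of a known quantity, the $t$th observation is
\[
\la Z+\omega\lambda(\psi,0),\,w_t\ra .
\]
The vectors $w_t$ are linearly independent. Let $u_1,\ldots,u_T$ be their Gram--Schmidt orthonormalization, and let $v_t$ consist of the first $m^k$ coordinates of $u_t$. Define
\[
Y_t=\la Z+\omega\lambda(\psi,0),u_t\ra=\omega\lambda\la\psi,v_t\ra+\la Z,u_t\ra .
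\]
Given $U$, the first $t$ observations and $Y_1,\ldots,Y_t$ determine each other, by a rule that does not depend on $\omega$. The vector $u_t$ is determined by the past. By induction, given $U$, $\psi$ and $Y_1,\ldots,Y_{t-1}$, the component of $Z$ orthogonal to $u_1,\ldots,u_{t-1}$ is standard normal on that subspace. Hence the variables $\la Z,u_t\ra$ are independent standard normal and independent of $(U,\psi)$. This is the model of Lemma 3.

The matrix $\sum_tv_tv_t^\top$ is the upper left block of the orthogonal projection onto the span of the $w_t$. Therefore
\[
\sum_tv_tv_t^\top=\sigma^2\Gamma(\Id+\sigma^2\Gamma)^{-1}\le\Id,\qquad
\Gamma=\sum_t\Phi_t\Phi_t^\top .
\]
Lemma 2 bounds its trace for every history. In the selection problem take $s=2k$. The product in (\ref{trace}) is then at most $Cm^k/K(m,r)$. In the regret problem apply the lemma to the points in $Q$, with $r=1$ and $s=24k\eps$. The product is then at most $C\eps^{2k}m^k/K(m,1)$, and $T\le N\eps$.

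Since $K(m,r)\ge cK(d,r)$, (\ref{snr}) shows in both cases that (\ref{bessel}) holds with
\[
M/m^k=2^k\eta+C\eta^{-2k}q^{k+1}N\eps^\tau/\mathcal H .
\]
Now choose
\[
\eps=\min\Big\{c_1q^{-k},\ \Big(\frac{\eta^{2k+1}\mathcal H}{q^{k+1}N}\Big)^{1/\tau}\Big\}.
\]
This satisfies (\ref{goal}) and gives $M/m^k\le C\eta$. Moreover, $\rho^{k-2}/q\le L^{-3}$ for every $k\ge2$. Lemma 3 and (\ref{snr}) yield
\[
|P_1(F)-P_0(F)|\le CL^{-1/2}+CL^8\eta^{1/2}\le CL^{-1/2}.
\]
This is at most $0.3$ when $L_0$ is large enough. Lemma 1 completes the proof. $\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=4pt

Chan, H. P., Fuh, C.-D. and Hu, I. (2006a). Optimal strategies for a class of sequential control problems with precedence relations. arXiv:math/0609431.

Chan, H. P., Fuh, C.-D. and Hu, I. (2006b). Multi-armed bandit problem with precedence relations. {\it IMS Lecture Notes Monogr. Ser.} {\bf 52} 223--235.

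Chen, N. (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

Daniel, C. (1973). One-at-a-time plans. {\it J. Amer. Statist. Assoc.} {\bf 68}.

El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. {\it Ann. Statist.} {\bf 48}.

Fuh, C.-D. and Hu, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. {\it Ann. Statist.} {\bf 28}.

Harwit, M. and Sloane, N. J. A. (1979). {\it Hadamard Transform Optics.} Academic Press.

Hu, I. and Wei, C. Z. (1989). Irreversible adaptive allocation rules. {\it Ann. Statist.} {\bf 17}.

Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R. and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. {\it Adv. Neural Inf. Process. Syst.} {\bf 34}.

Jia, S., Li, A. and Ravi, R. (2021). Markdown pricing under unknown demand. Preprint.

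Jia, S., Li, A. and Ravi, R. (2024). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

Kacham, P. and Woodruff, D. P. (2023). Lower bounds on adaptive sensing for matrix recovery. {\it Adv. Neural Inf. Process. Syst.} {\bf 36}.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. {\it Adv. in Appl. Math.} {\bf 6} 4--22.

Lattimore, T. and Szepesv\'ari, C. (2020). {\it Bandit Algorithms.} Cambridge Univ. Press.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. {\it Adv. Neural Inf. Process. Syst.} {\bf 27}.

Salem, J., Gupta, S. and Kamble, V. (2021). Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. {\it Proc. 50th ACM Symposium on Theory of Computing}.

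\endgroup
\end{document}
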